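\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\title{Persistence without Independence:\\ an Elementary Proof of Non-nestedness in VAR--LiNGAM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doan Nguyen and Bucciol (2026) show that, after VAR--LiNGAM recovery, neither bootstrap persistence of the leading edge nor independence of the recovered shocks implies the other. The difficult step is that no linear unmixing removes a shared volatility factor. Their proof of it combines a Gaussian-mixture representation, Nabeya's absolute-moment formula and Harris's association inequality. We prove the same theorem, with the same assumptions, processes and classifier limits, using none of these. Two linear forms in independent $t_3$ variables either share no variable, and are independent, or share one, and their product has infinite second moment. In both cases a common random scale makes the expected product of their squares exceed the product of the expectations. We also show that, for any convergent recovery with uncorrelated output, the population case of persistence without independence requires no analysis of a contrast function.
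\end{abstract}

\section{Introduction}
\label{sec:intro}
The covariance matrix of VAR innovations is compatible with many contemporaneous structures (Sims, 1980). VAR--LiNGAM selects one by requiring an acyclic system driven by independent, non-Gaussian shocks (Shimizu et al., 2006; Hyv\"arinen et al., 2010; Moneta et al., 2013). An investigator can then check whether the largest estimated edge recurs under resampling, and whether the estimated shocks pass an independence test. Doan Nguyen and Bucciol (2026), henceforth DB, prove that these checks are non-nested. Their main theorem (DB, Proposition~A.1) exhibits a stationary process for each of the four possible pairs of outcomes and gives the limiting behaviour of both checks.

Most of that theorem follows quickly from its assumptions. The exception is the claim that shocks with a common volatility factor stay dependent under whatever unmixing the misspecified estimator converges to. The shocks in the construction have no fourth moment, and DB work with covariances of absolute values. They write the shocks as Gaussian scale mixtures and condition on the mixing variances. They then evaluate a bivariate normal absolute moment by the formula of Nabeya (1951), minimize it over the correlation, and remove the conditioning by the inequality of Harris (1960).

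Our first contribution is to replace this argument by the observation that \emph{the missing fourth moment itself proves the dependence}. Independent variables with finite variances have a square-integrable product. Two linear forms that load on the same $t_3$ variable do not. This leaves only forms with no variable in common, for which the effect of a shared scale is a one-line calculation. The resulting Lemma~\ref{lem:scale} uses Tonelli's theorem and the positivity of a variance. Section~\ref{sec:main} contains the whole proof of the theorem and invokes no result of DB.

Our second contribution concerns the assumption that a true edge survives recovery under dependent shocks. DB verify its population content by maximizing the $\log\cosh$ contrast exactly. Section~\ref{sec:pseudo} shows that a non-zero limiting edge, which is what non-nestedness needs, already follows from the recovered shocks being uncorrelated. That section is not used in the proof of the theorem.

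\section{Related literature}
\label{sec:lit}
\subsection{Distribution-based recovery and its diagnostics}
Identification by independence and non-Gaussianity goes back to Comon (1994). The two checks studied here rest on the moving-block bootstrap of K\"unsch (1989) and the joint Hilbert--Schmidt independence criterion (dHSIC) of Pfister et al.\ (2018). The non-nestedness theorem, its four processes and the comparison of the bootstrap cutoff with sampling noise are due to DB, and we keep all three. We know of no proof of the theorem other than theirs.

\subsection{Shared volatility}
A common scale is a standard source of dependence among uncorrelated components (Hyv\"arinen et al., 2001). Montiel Olea et al.\ (2022) raise it as an objection to independence-based SVAR identification and test for it through correlations of squared shocks. Mesters and Zwiernik (2024) stress that an independent representation need not exist, and their Section~2.1 records the calculation \eqref{eq:scale} below for the original, unmixed coordinates. The use of squares is therefore established. What we add is the reason that the same calculation applies after an arbitrary linear map of the shocks of DB. Mesters et al.\ (2026) show that shared volatility can make LiNGAM reverse an edge in population, so one cannot take for granted that the true shocks are recovered.

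\subsection{Independent linear forms}
That independence of two linear forms forces extra integrability on their common summands is a classical idea in characterizations of the normal law; see Lancaster (1960) and Bryc (1995). Lemma~\ref{lem:scale} uses its simplest instance, which we prove directly.

\section{Framework: processes and classifiers}
\label{sec:fw}
\subsection{Population objects}
Let $\mathcal D$ be the class of stationary processes
\begin{equation}
x_t=\phi x_{t-1}+e_{1t},\qquad y_t=b\,x_t+\phi y_{t-1}+e_{2t},\qquad|\phi|<1,
\label{eq:dgp}
\end{equation}
where $e_t=(e_{1t},e_{2t})'$ is strictly stationary, has finite variance, satisfies $E[e_{1t}e_{2t}]=0$ and has a non-Gaussian component. The reduced form is $(x_t,y_t)'=\phi A_b(x_{t-1},y_{t-1})'+u_t$, with
\[
u_t=A_be_t,\qquad A_b=(I-B)^{-1}=\begin{pmatrix}1&0\\ b&1\end{pmatrix},\qquad B=\begin{pmatrix}0&0\\ b&0\end{pmatrix}.
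\]
From $T$ observations VAR--LiNGAM returns a matrix $\hat B$ with zero diagonal. Write $B^\dagger$ for its probability limit and $\beta^\dagger$ for the \emph{leading coefficient} of $B^\dagger$, its off-diagonal entry of larger magnitude. The limiting recovered shocks are
\begin{equation}
e^\dagger_t=(I-B^\dagger)u_t=(I-B^\dagger)A_be_t.
\label{eq:rec}
\end{equation}

\begin{definition}[Population labels]
Set $S_0=1$ if the population dHSIC of $e^\dagger_t$ is zero, and $P_0=1$ if $\beta^\dagger\ne0$. Each label is $0$ otherwise.
\end{definition}

\subsection{Sample objects}
Let $\hat b_T$ be the leading coefficient of $\hat B$, and $\hat b_T^*$ the same entry re-estimated on a moving-block resample. Given a cutoff $\eta_T>0$, the \emph{stability} $s_T$ is the proportion of resamples with $|\hat b^*_T|\ge\eta_T$. The \emph{sign consistency} $c_T$ is the proportion of those in which $\hat b_T^*\hat b_T>0$, with $c_T=0$ if $s_T=0$. Proportions may be exact bootstrap probabilities or averages over finitely many resamples.

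\begin{definition}[Classifiers]
Fix $\alpha,\underline s,\underline c\in(0,1)$. Set $\widehat S_T=1$ if the block-permutation dHSIC test on the estimated shocks does not reject at level $\alpha$. Set $\widehat P_T=1$ if $s_T\ge\underline s$ and $c_T\ge\underline c$. Each classifier is $0$ otherwise.
\end{definition}

All probabilities below refer to data and resamples jointly. Statements that hold under the bootstrap law in probability also hold under this joint law, by bounded convergence.

\begin{definition}[Bootstrap regularity]
The bootstrap is regular at a process with $\beta^\dagger\neq0$ if $\hat b_T\to_p\beta^\dagger$ and $\hat b_T^*\to_p\beta^\dagger$. It is regular at a process with $\beta^\dagger=0$ if $\hat b_T$ and $\hat b_T^*-\hat b_T$ are both $O_p(T^{-1/2})$.
\end{definition}

\section{An elementary proof of non-nestedness}
\label{sec:main}
For $\lambda\ge0$ let $D(b,\lambda)$ be the process \eqref{eq:dgp} with
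\[
e_t=V_t\,g_t,\qquad V_t=\exp(\lambda z_t/2),
\]
where $g_{1t},g_{2t}$ are unit-variance $t_3$, $z_t$ is standard normal, and all these variables are independent of each other and over time. The shocks are centred and uncorrelated, with finite variance and infinite fourth moment. Both eigenvalues of $\phi A_b$ equal $\phi$, so a stationary solution exists and $D(b,\lambda)\in\mathcal D$. Multiplying $V_t$ by a positive constant changes nothing in this section.

Fix $b_1\ne0$ and $\lambda_1>0$. The following are Assumptions A.1--A.4 of DB in the present notation.

\begin{assumption}\label{a:spec}
The fitted model has the true lag order and the true acyclic form.
\end{assumption}
\begin{assumption}\label{a:rec}
If $e_t$ is i.i.d.\ with independent components, at most one of them Gaussian, then $\hat B\to_pB$, the estimated shocks converge in distribution to the true ones, and the bootstrap is regular.
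\end{assumption}
\begin{assumption}\label{a:pseudo}
For the shared-scale processes, $\hat B\to_pB^\dagger$ with $I-B^\dagger$ non-singular, and $\beta^\dagger$ depends continuously on the parameters. It is zero at $D(0,\lambda_1)$ and is non-zero with the sign of $b_1$ at $D(b_1,\lambda_1)$. The bootstrap is regular at both processes.
\end{assumption}
\begin{assumption}\label{a:test}
The kernel is characteristic, so that the population dHSIC vanishes exactly under independence. The rejection probability of the test tends to $\alpha$ for consistently recovered i.i.d.\ shocks with independent components, and to one under a fixed alternative.
\end{assumption}

\begin{lemma}[Heavy tails expose a shared scale]\label{lem:scale}
Let $g=(g_1,\dots,g_d)'$ have independent components with $E[g_j^2]<\infty$ and $E[g_j^4]=\infty$. Let $V>0$ be non-degenerate and independent of $g$, with $E[V^2]<\infty$. Then $Va'g$ and $Vc'g$ are dependent for all non-zero $a,c\in\mathbb R^d$.
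\end{lemma}
\begin{proof}
Put $X=a'g$ and $Y=c'g$; both have positive, finite second moments. We claim that
\begin{equation}
E[X^2Y^2]\ge E[X^2]\,E[Y^2].
\label{eq:squares}
\end{equation}
If $a_jc_j=0$ for all $j$, then $X$ and $Y$ are independent and equality holds. If $a_jc_j\ne0$ for some $j$, then for any fixed values of the other components $X^2Y^2$ is a non-negative polynomial of degree exactly four in $g_j$. Its expectation over $g_j$ is infinite, so $E[X^2Y^2]=\infty$ by Tonelli's theorem. This proves \eqref{eq:squares}. Since $E[V^4]>(E[V^2])^2$,
\begin{equation}
E[(VX)^2(VY)^2]=E[V^4]\,E[X^2Y^2]>(E[V^2])^2E[X^2]\,E[Y^2]=E[(VX)^2]\,E[(VY)^2].
\label{eq:scale}
\end{equation}
The left side may be infinite, but the right side is finite. Independence would make them equal.
\end{proof}

\begin{proposition}[DB, Proposition A.1]\label{prop:main}
(i) Under Assumptions~\ref{a:spec}, \ref{a:rec} and \ref{a:test}, the processes $D(b_1,0)$ and $D(0,0)$ have $(S_0,P_0)=(1,1)$ and $(1,0)$. (ii) If Assumption~\ref{a:pseudo} also holds, $D(b_1,\lambda_1)$ and $D(0,\lambda_1)$ have $(S_0,P_0)=(0,1)$ and $(0,0)$. Hence neither of the sets $\{S_0=1\}$ and $\{P_0=1\}$ contains the other. For the processes of both parts, if $\eta_T\downarrow0$ and $\sqrt T\eta_T\to\infty$, then
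\[
\Pr(\widehat S_T=1)\to(1-\alpha)S_0,\qquad\Pr(\widehat P_T=1)\to P_0.
\]
\end{proposition}
\begin{proof}
\emph{Support.} At $\lambda=0$, Assumption~\ref{a:rec} gives $B^\dagger=B$, so $e_t^\dagger=e_t$ has independent components. At $\lambda=\lambda_1$, by \eqref{eq:rec}, the components of $e_t^\dagger$ are $V_ta'g_t$ and $V_tc'g_t$, where $a'$ and $c'$ are the rows of the non-singular matrix $(I-B^\dagger)A_b$. They are dependent by Lemma~\ref{lem:scale}. In each case Assumption~\ref{a:test} gives the value of $S_0$ and the limit for $\widehat S_T$.

\emph{Persistence.} By Assumption~\ref{a:rec} in part (i) and Assumption~\ref{a:pseudo} in part (ii), the bootstrap is regular and $\beta^\dagger=0$ exactly when $b=0$. This gives $P_0$. If $\beta^\dagger=0$, then $\hat b_T^*=O_p(T^{-1/2})=o_p(\eta_T)$, so
\[
E[s_T]=\Pr(|\hat b_T^*|\ge\eta_T)\to0
\]
and $s_T\to_p0$. If $\beta^\dagger\ne0$, then $\hat b_T$ and $\hat b_T^*$ have the same non-zero limit while $\eta_T\to0$, so
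\[
E[s_Tc_T]=\Pr(|\hat b_T^*|\ge\eta_T,\ \hat b_T^*\hat b_T>0)\to1.
\]
As $s_T,c_T\in[0,1]$, both tend to one in probability. The limit for $\widehat P_T$ follows because the thresholds lie in $(0,1)$.
\end{proof}

\section{The pseudo-true coefficient}
\label{sec:pseudo}
The proof of the theorem is complete. We now ask how much of the population content of Assumption~\ref{a:pseudo} has to be assumed.

\subsection{Recoveries with uncorrelated output}
Whitening followed by a rotation returns shocks that are uncorrelated in the sample, however the rotation is chosen. So does least squares along an estimated causal order, as in Shimizu et al.\ (2011). When $\hat B$ converges and the residual covariance is consistent, the limiting shocks are uncorrelated too.

\begin{proposition}\label{prop:uncorr}
Suppose that at $D(b,\lambda)$ the limit $B^\dagger$ exists and $e_t^\dagger$ has uncorrelated components. (i) If $b\neq0$ and $\lambda>0$, then $(S_0,P_0)=(0,1)$ for a characteristic kernel. (ii) If $B^\dagger$ is acyclic, then $\beta^\dagger\in\{b,\ b/(1+b^2)\}$, so $\beta^\dagger$ is zero at $b=0$ and otherwise has the sign of $b$.
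\end{proposition}
\begin{proof}
The covariance matrix of $u_t$ is a positive multiple of $A_bA_b'=\bigl(\begin{smallmatrix}1&b\\ b&1+b^2\end{smallmatrix}\bigr)$.

(i) If $\beta^\dagger=0$, then $B^\dagger=0$ and $e_t^\dagger=u_t$, whose components are correlated. Hence $P_0=1$. The rows of $(I-B^\dagger)A_b$ are non-zero, because $I-B^\dagger$ has unit diagonal and $A_b$ is invertible. Lemma~\ref{lem:scale} gives $S_0=0$.

(ii) The recovered pair is $(u_{1t},\,u_{2t}-\beta^\dagger u_{1t})$ or $(u_{1t}-\beta^\dagger u_{2t},\,u_{2t})$. Zero covariance means $b=\beta^\dagger$ in the first case and $b=\beta^\dagger(1+b^2)$ in the second.
\end{proof}

Part (i) covers every contrast function, and it covers local algorithms whenever they have a probability limit. The second value in part (ii) is a reversed edge, the kind of error studied by Mesters et al.\ (2026).

\subsection{The $\log\cosh$ contrast}
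For one recovery rule DB (Proposition~A.2) find $\beta^\dagger$ exactly. We include a condensed derivation for completeness. The concavity argument is theirs; we only dispense with the whitening matrix and the rotation angle.

Rescale so that $E[V_t^2]=1$, drop the time index, and let $G=\log\cosh$ and $\nu\sim N(0,1)$. The rule chooses uncorrelated, unit-variance linear combinations $\xi_1,\xi_2$ of $u$ to maximize $\mathcal J=\sum_i\{E[G(\xi_i)]-E[G(\nu)]\}^2$. It orders the rows of the unmixing matrix to maximize the sum of absolute diagonal entries. It then scales them to unit diagonal to obtain $I-B^\dagger$.

\begin{proposition}\label{prop:logcosh}
For every $\lambda\ge0$, the maximizers of $\mathcal J$ are $(\pm e_1,\pm e_2)$ in either order. If $|b|<2$, the correct row order wins by the margin $2-|b|$ and $\beta^\dagger=b$. If $g$ is Gaussian instead, $\mathcal J$ is constant.
\end{proposition}
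\begin{proof}
The unit-variance combinations of $u$ are the variables $w'e$ with $\|w\|=1$. Each $g_j$ is a centred normal variable with random variance $R_j$, where the $1/R_j$ are independent $\chi^2_3$ and $E[R_j]=1$. Hence $(w'e)^2$ has the law of $\nu^2V^2\sum_jw_j^2R_j$, with independent factors. The function $q(r)=G(\sqrt r)$ is strictly concave, since $q'(r)=\tanh(\sqrt r)/(2\sqrt r)$ is strictly decreasing. Therefore
\[
E[G(e_1)]=\sum_jw_j^2E[q(\nu^2V^2R_j)]\le E[G(w'e)]\le E[q(\nu^2)]=E[G(\nu)].
\]
The first inequality is concavity, and is strict unless $w_1w_2=0$ because $R_1\ne R_2$ almost surely. The second is Jensen's inequality given $\nu$. Each summand of $\mathcal J$ is thus largest exactly at $\pm e_1$ and $\pm e_2$, so the unmixing matrix is $A_b^{-1}=I-B$ up to row signs and order. The two orders have absolute diagonal sums $2$ and $|b|$, which gives the margin and $B^\dagger=B$. For Gaussian $g$, $R_j\equiv1$ and the law of $w'e$ does not depend on $w$.
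\end{proof}

\section{Discussion: scope and open questions}
\label{sec:disc}
Three points delimit these results. First, infinite fourth moments shorten the proof but are not essential. Lemma~\ref{lem:scale} holds for all independent, centred, unit-variance $g_j$ with $3\le E[g_j^4]\le\infty$. To see this, let $K=\{j:a_jc_j\ne0\}$. If $E[g_j^4]=\infty$ for some $j\in K$, argue as before. Otherwise every monomial of $X^2Y^2$ is integrable, since only the $g_j$ with $j\in K$ appear with degree above two. Expanding gives the usual fourth-moment identity
\[
E[X^2Y^2]=\|a\|^2\|c\|^2+2(a'c)^2+\sum_{j\in K}a_j^2c_j^2\,(E[g_j^4]-3),
\]
which again yields \eqref{eq:squares} and \eqref{eq:scale}. A unit-variance Gaussian scale mixture $\sigma\nu$ has fourth moment $3E[\sigma^4]\ge3$, and other variances can be absorbed into $a$ and $c$. We therefore recover the dependence conclusion of DB's Lemma~A.2 in every dimension, and extend it to skewed shocks.

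Second, that lemma of DB also gives an explicit lower bound on a covariance of absolute values. We do not reprove the bound. The theorem uses only the fact of dependence, and the test is never asked to estimate the moments in \eqref{eq:scale}.

Third, the classifier limits remain conditional, exactly as in DB. Bootstrap regularity, convergence of a particular algorithm under dependent shocks, and the level and consistency of the test on estimated shocks are hypotheses of the theorem. We do not derive them from primitive conditions.

\section{Conclusion}
\label{sec:conc}
Given its assumptions, the non-nestedness of persistence and independence support reduces to one moment comparison. A shared heavy-tailed variable makes two recovered shocks dependent, and when they share no variable the common scale does. If the recovery also decorrelates the innovations, it must return a non-zero edge whenever they are correlated. Such an edge can therefore persist for a purely second-order reason while the recovered shocks remain dependent.

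\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Bryc, W. (1995). \emph{The Normal Distribution: Characterizations with Applications}. Lecture Notes in Statistics 100. Springer.
\item Comon, P. (1994). Independent component analysis, a new concept? \emph{Signal Processing} 36, 287--314.
\item Doan Nguyen, T. A. and A. Bucciol (2026). Persistence is not independence: a structural credibility protocol for distribution based recovery in VARLiNGAM. arXiv:2610.25238.
\item Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society} 56, 13--20.
\item Hyv\"arinen, A., P. O. Hoyer and M. Inki (2001). Topographic independent component analysis. \emph{Neural Computation} 13, 1527--58.
\item Hyv\"arinen, A., K. Zhang, S. Shimizu and P. O. Hoyer (2010). Estimation of a structural vector autoregression model using non-Gaussianity. \emph{Journal of Machine Learning Research} 11, 1709--31.
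\item K\"unsch, H. R. (1989). The jackknife and the bootstrap for general stationary observations. \emph{Annals of Statistics} 17, 1217--41.
\item Lancaster, H. O. (1960). The characterisation of the normal distribution. \emph{Journal of the Australian Mathematical Society} 1, 368--83.
\item Mesters, G., A. Ribot, A. Seigal and P. Zwiernik (2026). Causal discovery under mean independence and linearity. arXiv:2605.04381.
\item Mesters, G. and P. Zwiernik (2024). Non-independent components analysis. \emph{Annals of Statistics} 52. arXiv:2206.13668.
\item Moneta, A., D. Entner, P. O. Hoyer and A. Coad (2013). Causal inference by independent component analysis: theory and applications. \emph{Oxford Bulletin of Economics and Statistics} 75, 705--30.
\item Montiel Olea, J. L., M. Plagborg-M{\o}ller and E. Qian (2022). SVAR identification from higher moments: has the simultaneous causality problem been solved? \emph{AEA Papers and Proceedings} 112, 481--85, and online appendix.
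\item Nabeya, S. (1951). Absolute moments in 2-dimensional normal distribution. \emph{Annals of the Institute of Statistical Mathematics} 3, 2--6.
\item Pfister, N., P. B\"uhlmann, B. Sch\"olkopf and J. Peters (2018). Kernel-based tests for joint independence. \emph{Journal of the Royal Statistical Society, Series B} 80, 5--31.
\item Shimizu, S., P. O. Hoyer, A. Hyv\"arinen and A. Kerminen (2006). A linear non-Gaussian acyclic model for causal discovery. \emph{Journal of Machine Learning Research} 7, 2003--30.
\item Shimizu, S., T. Inazumi, Y. Sogawa, A. Hyv\"arinen, Y. Kawahara, T. Washio, P. O. Hoyer and K. Bollen (2011). DirectLiNGAM: a direct method for learning a linear non-Gaussian structural equation model. \emph{Journal of Machine Learning Research} 12, 1225--48.
\item Sims, C. A. (1980). Macroeconomics and reality. \emph{Econometrica} 48, 1--48.
\end{list}

\end{document}
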